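\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\title{Tight Bounds for Certifying Strong Edges in AMP Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed edge of an AMP chain graph is strong if all the Markov equivalent chain graphs have it. We ask how many of these graphs must be exhibited so that the only directed edges they share are the strong ones. We prove that the worst case over $n$ nodes is $(1/4+o(1))\,n^2/\log_2 n$. The lower bound is an explicit construction, and the upper bound is attained by a polynomial-time algorithm. For every equivalence class, the algorithm also comes within a factor $n$ of the minimum, whereas a factor $n^{1-\epsilon}$ is NP-hard to guarantee for any fixed $\epsilon>0$.
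\end{abstract}

\section{INTRODUCTION}

Conditional independences determine an AMP chain graph only up to Markov equivalence \citep{AMP2001}. A directed edge can therefore be read as a cause only if it is strong, i.e. present throughout the equivalence class. The essential graph of the class does not display this information \citep{AP2006}. For instance, $A \ra B \la C$ is an essential graph, but it is equivalent to $A - B \la C$ and to $A \ra B - C$, so neither of its edges is strong.

\citet{Pena2018} gives two complete methods for finding the strong directed edges. The first intersects all the minimally oriented members of the class, which can be exponentially many. The second tries to build, for each directed edge of the essential graph, a member in which that edge is undirected. It builds up to order $n^2$ members, where $n$ is the number of nodes. The two methods offer the same kind of evidence: Every rejected causal claim comes with an equivalent model in which the claim is false. We call a set of members a certificate if the directed edges that they share are exactly the strong ones. The size of the smallest certificate limits every method of this kind, whether it enumerates, samples or constructs the members. It is also the number of models that an expert must be shown in order to see every doubtful edge fail.

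We determine the worst-case size, including its leading constant: It is $(1/4+o(1))\,n^2/\log_2 n$. So a logarithmic factor can be saved over building one member per edge, and no more. If the members must be sampled independently, even this saving disappears: With the best distribution for each class, the worst-case expected number of samples is $(\frac{\ln 2}{2}+o(1))\,n^2$. We also show that, for a given class, the smallest certificate can be approximated in polynomial time within a factor $n$ but, unless P $=$ NP, not within $n^{1-\epsilon}$.

Related families of models behave differently. For Lauritzen-Wermuth-Frydenberg chain graphs one member suffices, namely the largest chain graph \citep{Frydenberg1990}. If only directed acyclic graphs (DAGs) are allowed, then $n$ members suffice, because any node can be placed first in its component of the essential graph \citep{AMP1997}. For AMP chain graphs, the best earlier bound that we know of is the quadratic one implicit in \citet{Pena2018}. The quantity that we study is an analogue of the dimension of a partial order, i.e. the least number of linear extensions whose intersection is the order \citep{DM1941}.

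Section \ref{sec:prelim} fixes the notation and states the published results that we use. Section \ref{sec:lower} gives the construction behind the lower bound, and Section \ref{sec:upper} gives the matching algorithm. Section \ref{sec:hard} treats the hardness of finding a smallest certificate. Section \ref{sec:discussion} comments on the scope of the results.

\section{PRELIMINARIES}\label{sec:prelim}

Graphs have a node set $V$ of size $n$, and two nodes are joined by at most one edge, directed or undirected. We write $\log$ for $\log_2$. For $S \subseteq V$, $G[S]$ is the subgraph of $G$ induced by $S$. The sets $Pa_G(S)$ and $Ne_G(S)$ consist of the nodes $A$ such that $A \ra B$, respectively $A - B$, is in $G$ for some $B \in S$. They are the parents and the neighbors of $S$. The set $S$ is connected if the undirected edges of $G[S]$ connect it, and complete if they join every two of its nodes.

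A cycle is semidirected if its edges are undirected or point forward, and at least one is directed. A chain graph (CG) has no such cycle. Its maximal connected sets are its chain components. They have a topological order, in which every directed edge points to a later component. A CG has a triplex $(A,B,C)$ if $A$ and $C$ are distinct and non-adjacent, and it contains $A \ra B \la C$, $A \ra B - C$ or $A - B \la C$. Under the AMP interpretation, Markov equivalence amounts to having the same adjacencies and triplexes \citep[Theorem 5]{AMP2001}. We often use the following consequence of the definition of triplex.

\begin{itemize}
\item[(P)] If a chordless path $V_0,\ldots,V_m$ in a CG contains no triplex and starts with $V_0 \ra V_1$, then $V_i \ra V_{i+1}$ for all $i<m$.
\end{itemize}

A function $t: V \ra \mathbb{R}$ \emph{represents} a graph if, for all adjacent $A$ and $B$, the graph has $A \ra B$ when $t(A)<t(B)$, and $A - B$ when $t(A)=t(B)$. Given the adjacencies, every function represents a CG. Conversely, a CG is represented by any numbering of its chain components that increases along a topological order. If $A$ and $C$ are distinct, non-adjacent and both adjacent to $B$, then $(A,B,C)$ is a triplex exactly when
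\begin{equation}\label{eq:triplex}
t(B) \geq \max\{t(A),t(C)\} \quad\text{and}\quad t(B) > \min\{t(A),t(C)\}.
\end{equation}

An undirected graph is chordal if it has no chordless cycle of length four or more. An ordering of its nodes is perfect if the earlier neighbors of each node form a complete set. A chordal graph has a perfect ordering starting with any prescribed complete set, and maximum cardinality search finds one in polynomial time \citep[see][Section 2]{AP2006}.

\subsection{ESSENTIAL GRAPHS}

Fix an equivalence class, and call its CGs members. Its essential graph (EG) $G^*$ has the same adjacencies as the members. It has $A \ra B$ when some member has this edge and none has $A \la B$, and its other edges are undirected. An edge is strong if every member has it. Thus, an edge $X \ra Y$ of $G^*$ is non-strong exactly when some member has $X - Y$. We call such a member a \emph{witness} for the edge. We use the following results.

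\begin{itemize}
\item[(E1)] $G^*$ is a member \citep[Theorem 3.2]{AP2006}.

\item[(E2)] Within a chain component of $G^*$, either all the edges are strong or none is \citep[Corollary 2]{Pena2018}. We call the component \emph{rigid} if it has a strong edge, and \emph{flexible} otherwise.

\item[(E3)] A flexible component induces a chordal graph, and all its nodes have the same parents in $G^*$ \citep[Lemmas 3.2(a) and 3.3]{AP2006}.

\item[(E4)] Given a directed edge of $G^*$, one can decide in polynomial time whether it is strong and, if it is not, build a witness \citep[Theorem 2 and its proof]{Pena2018}.\footnote{Each step of that algorithm marks a new edge end, so there are $O(n^2)$ steps per edge. Only its rule R3 has an antecedent of unbounded size, namely a chordless cycle formed by a marked path and the edge to be marked. A shortest cycle of this form is chordless, so breadth-first search finds an instance if there is one. We need (E4) only for statements about computational complexity.}
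\end{itemize}

\subsection{CERTIFICATES}

A \emph{certificate} for $G^*$ is a non-empty set of members such that every directed edge common to all of them is strong. Let $c(G^*)$ be the least size of a certificate, and let $c(n)$ be the maximum of $c(G^*)$ over the EGs with $n$ nodes. A certificate must contain a witness for every non-strong directed edge of $G^*$. Conversely, any set of members with this property becomes a certificate when $G^*$ is added.

The minimally oriented members are those whose sets of directed edges are minimal under inclusion \citep[Lemma 2]{Pena2018}. Theorem 1 of that paper says that they form a certificate. Each CG in a certificate can be replaced with a minimally oriented member that has a subset of its directed edges. Hence $c(G^*)$ is also the least number of minimally oriented members that have to be kept in that theorem. Undirected edges need no separate study, since a single maximally oriented member has exactly the strong ones \citep[Theorems 4 and 5]{SP2015}.

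\section{LOWER BOUND}\label{sec:lower}

We construct many non-strong edges of which no two have a common witness. Two edges with different tails will conflict through a triplex or a semidirected cycle. Two edges with the same tail will require different orientations of a small complete set around that tail.

Let $k \geq 2$ and $s \geq 1$, and let $\mathcal{I}$ be a family of $m \geq 1$ distinct subsets of $\{1,\ldots,s\}$. Define a CG $G_0$ with nodes $X_a$, $C_{a,i}$, $Z_i$ and $Y_I$, where $1 \leq a \leq k$, $1 \leq i \leq s$ and $I \in \mathcal{I}$, and with the following edges:
\begin{enumerate}
\item Each cluster $\{X_a, C_{a,1},\ldots,C_{a,s}\}$ is a complete set.
\item $C_{a,i} \ra Z_i$ for all $a$ and $i$.
\item $X_a \ra Y_I$ for all $a$ and $I$.
\item $C_{a,i} \ra Y_I$ and $Z_i \ra Y_I$ for all $a$, $I$ and $i \in I$.
\end{enumerate}
There are $k(s+1)+s+m$ nodes. See Figure \ref{fig:example} for an example. No triplex of $G_0$ has its middle node in a cluster. As $k \geq 2$, every directed edge of $G_0$ is part of a triplex. So no member reverses it, and it belongs to the EG. Orienting each cluster acyclically gives an equivalent DAG.

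\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm,>=stealth]
\node at (0,0) (X1) {$X_1$};
\node at (1.8,0) (C1) {$C_{1,1}$};
\node at (3.6,0) (Z) {$Z_1$};
\node at (5.4,0) (C2) {$C_{2,1}$};
\node at (7.2,0) (X2) {$X_2$};
\node at (3.6,1.3) (Y0) {$Y_\emptyset$};
\node at (3.6,-1.5) (Y1) {$Y_{\{1\}}$};
\draw (X1)--(C1); \draw (X2)--(C2);
\draw[->] (C1)--(Z); \draw[->] (C2)--(Z);
\draw[->] (X1)--(Y0); \draw[->] (X2)--(Y0);
\draw[->] (X1)--(Y1); \draw[->] (X2)--(Y1);
\draw[->] (C1)--(Y1); \draw[->] (C2)--(Y1);
\draw[->] (Z)--(Y1);
\end{tikzpicture}
\caption{The CG $G_0$ for $k=2$, $s=1$ and $m=2$. Each of the four edges $X_a \ra Y_I$ needs its own witness.}\label{fig:example}
\end{figure}

\begin{lemma}\label{lem:weak}
No edge $X_a \ra Y_I$ of $G_0$ is strong.
\end{lemma}

\begin{proof}
Define $t$ by
\[
t(X_a)=t(Y_I)=2, \qquad
\big(t(C_{a,i}),t(Z_i)\big)=
\begin{cases}
(0,1) & \text{if } i \in I,\\
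(3,4) & \text{if } i \notin I,
\end{cases}
\]
with $t=0$ on the other clusters and $t(Y_J)=5$ for $J \neq I$. The CG represented by $t$ differs from $G_0$ only within cluster $a$ and in having $X_a - Y_I$. Every triplex at $Y_I$ survives, because only one edge at $Y_I$ has become undirected. The parents and neighbors of $X_a$ are $Y_I$ and the nodes $C_{a,i}$ with $i \in I$, which are pairwise adjacent. The parents and neighbors of each $C_{a,i}$ lie in cluster $a$. So no triplex is created, and this CG is a witness.
\end{proof}

\begin{lemma}\label{lem:conflict}
No CG equivalent to $G_0$ is a witness for two of the edges $X_a \ra Y_I$.
\end{lemma}

\begin{proof}
Suppose that a member $G$, represented by $t$, has $X_a - Y_I$ and $X_b - Y_J$ with $(a,I) \neq (b,J)$.

\begin{description}
\item[Case 1] Let $a \neq b$. The triplexes $(X_a,Y_I,X_b)$ and $(X_a,Y_J,X_b)$ force $X_b \ra Y_I$ and $X_a \ra Y_J$. Then $t(X_b)<t(Y_I)=t(X_a)<t(Y_J)=t(X_b)$, which is impossible.

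\item[Case 2] Let $a=b$. By symmetry, we may take $i \in I \setminus J$. The triplex $(X_a,Y_I,Z_i)$ forces $Z_i \ra Y_I$. Since $C_{a,i} \ra Z_i$ is in the EG, we get $t(C_{a,i}) \leq t(Z_i) < t(Y_I) = t(X_a)$. So $G$ has $C_{a,i} \ra X_a - Y_J$. As $i \notin J$, this is a triplex, and $G_0$ does not have it. \qedhere
\end{description}
\end{proof}

\begin{theorem}\label{the:lower}
For all sufficiently large $n$, there is an EG $G^*$ with $n$ nodes, equivalent to a DAG, such that
\[
c(G^*) \geq \frac{n^2}{4 \log n} - O\Big(\frac{n^2}{\log^2 n}\Big).
\]
\end{theorem}

\begin{proof}
Take $m=\lfloor n/2 \rfloor$, $s=\lceil \log m \rceil$ and $k=\lfloor (n-m-s)/(s+1) \rfloor$, and add isolated nodes to $G_0$ until it has $n$ nodes. Then $m \leq 2^s$ and $s \leq \log n$, so $k \geq n/(2\log n+2)-2$. Lemmas \ref{lem:weak} and \ref{lem:conflict} give $c(G^*) \geq km$.
\end{proof}

\section{UPPER BOUND}\label{sec:upper}

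In the construction above, each tail $X_a$ needs about $\log n$ private nodes to keep its witnesses apart. We now show that this cost cannot be avoided. Section \ref{sec:canonical} assigns to each witness a subset of one chain component of $G^*$, called its root, and shows that a single member can replace all the witnesses with the same root. Section \ref{sec:algorithm} shows that few roots are needed.

\subsection{ROOTS AND THEIR CANONICAL CGs}\label{sec:canonical}

Let $T$ be a chain component of $G^*$, and let $R \subseteq T$ be non-empty and connected. Put $Q_R = Ne_{G^*}(R) \setminus R$, and let $R^\circ$ be the set of nodes of $R$ that are adjacent to every node of $Q_R$. We call $R$ a \emph{root} if either $R=T$, or $T$ is flexible, $Q_R$ is complete and $R^\circ \neq \emptyset$.

Let $D_R$ be the smallest superset of $R$ such that $L \subseteq D_R$ whenever $L$ is a chain component of $G^*$ with a parent in $D_R$. The set $D_R \setminus R$ is a union of components that come after $T$ in topological order. In particular, $D_R \cap T = R$, and no parent of $T$ is in $D_R$. Moreover, $R \subseteq R'$ implies $D_R \subseteq D_{R'}$.

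\begin{lemma}\label{lem:F}
For every root $R \subseteq T$, one can build in polynomial time a member $F_R$ with the following properties. It differs from $G^*$ only in edges within $T$. Its edges within $R^\circ$ are undirected. Its edges between $Q_R$ and $R$ point into $R$, and those between $R^\circ$ and $R \setminus R^\circ$ point out of $R^\circ$.
\end{lemma}

\begin{proof}
If $R=T$, then $R^\circ=T$ and we take $F_R=G^*$. Otherwise $T$ is flexible, so $G^*[T]$ is chordal.

Let $C$ be a maximal connected subset of $R \setminus R^\circ$, and let $N=Ne_{G^*}(C) \setminus C \subseteq Q_R \cup R^\circ$. We claim that $N$ is complete. Two non-adjacent nodes of $N$ would both be in $R^\circ$. Join them by a shortest path with interior in $C$. This path is chordless and each node of $Q_R$ is adjacent to both its ends. By chordality, each node of $Q_R$ is then adjacent to the whole path. So the interior lies in $R^\circ$, which is a contradiction.

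Orient the edges within $T \setminus R$ along a perfect ordering, and the edges between $Q_R$ and $R$ into $R$. For each $C$, orient the edges with an end in $C$ along a perfect ordering of $N \cup C$ that starts with $N$. Leave all the other edges as in $G^*$. The result is a CG, since $T$ can be replaced in a topological order of $G^*$ with the ordered nodes of $T \setminus R$, then $R^\circ$, and then the ordered nodes of each $C$.

There is no triplex within $T$. Indeed, a node of $T \setminus R^\circ$ has no neighbors, and its parents in $T$ are pairwise adjacent. For a node of $R^\circ$, the parents in $T$ are $Q_R$ and the neighbors are in $R^\circ$, and each node of $Q_R$ is adjacent to all the other nodes of $Q_R \cup R^\circ$. By (E3), neither this graph nor $G^*$ has a triplex $(A,B,C')$ with $A,B \in T$ and $C' \notin T$. The remaining triples involve no modified edge.
\end{proof}

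We now grow a set $M_R \subseteq D_R$, starting from $M_R=R^\circ$. Visit the chain components $L \subseteq D_R \setminus R$ of $G^*$ in topological order. Put $P_L = Pa_{G^*}(L) \cap D_R$, and add $L$ to $M_R$ when
\begin{enumerate}
\item $P_L \subseteq M_R$,
\item the nodes of $P_L$ are pairwise adjacent, and
\item each node of $P_L \cup (Pa_{F_R}(P_L) \setminus D_R)$ is a parent in $G^*$ of every node of $L$.
\end{enumerate}
These conditions are modeled on the feasible merging of \citet{SP2015}. The \emph{canonical CG} $H_R$ is obtained from $F_R$ by making every edge within the final set $M_R$ undirected.

\begin{lemma}\label{lem:H}
For every root $R$, the graph $H_R$ is a member.
\end{lemma}

\begin{proof}
Drop the subscript $R$. Consider the sets $V \setminus D$, $M$ and $D \setminus M$, in this order. Every edge of $F$ between two of them points to the later one. For edges between $V \setminus D$ and $D$, this follows from Lemma \ref{lem:F} and the definition of $D$. For edges between $M$ and $D \setminus M$, it follows from Lemma \ref{lem:F} and condition 1. Hence a semidirected cycle of $H$ would lie within one of the three sets. But $H[M]$ is undirected, and $H$ agrees with $F$ on the other two. So $H$ is a CG.

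It remains to compare the triplexes $(A,B,C)$ of $F$ and $H$ with $B \in M$. Let $A$ and $C$ be distinct, non-adjacent and both adjacent to $B$. If one of them is in $D \setminus M$, then neither graph has the triplex. If both are outside $D$, then both graphs have it. Up to symmetry, two cases are left.

\begin{description}
\item[Case 1] Let $A,C \in M$. Then $H$ does not have the triplex. If $F$ had it, then $B$ would have a parent in $M$, so $B \notin R^\circ$ and $B$ would be in an added component $L$. One of $A$ and $C$ would be in $P_L$ and the other in $P_L \cup L$. They would be adjacent by conditions 2 and 3.

\item[Case 2] Let $A \notin D$ and $C \in M$. Then $H$ has the triplex, and so does $F$ unless it has $B \ra C$. In that event, $C$ is in an added component $L$, $B \in P_L$ and $A \in Pa_F(P_L) \setminus D$. Then $A$ and $C$ would be adjacent by condition 3. \qedhere
\end{description}
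\end{proof}

We next show that the canonical CGs can replace all other witnesses. Let $K$ be a chain component of a member $G$. Let $K^+$ consist of $K$ and the nodes reachable from it in $G$ along edges that are undirected or point forward. Since $G$ is a CG,
\begin{equation}\label{eq:convex}
K^+ \cap Pa_{G^*}(K) \subseteq K.
\end{equation}

\begin{lemma}\label{lem:root}
Given a member $G$ and a chain component $K$ of $G$, one can find in polynomial time a chain component $T$ of $G^*$ and a root $R \subseteq T$ such that
\begin{itemize}
\item[(a)] each node of $Q_R$ is a parent in $G$ of every node of $K$,
\item[(b)] $K \cap T \subseteq R^\circ$, and
\item[(c)] $K \subseteq D_R \subseteq K^+$.
\end{itemize}
\end{lemma}

\begin{proof}
As $G[K]$ is undirected, $G^*[K]$ has no triplex. So the nodes in a chain component of $G^*[K]$ have the same parents in $G^*[K]$. Exactly one of these components has no parents. Indeed, if there were two, a shortest path in $G^*[K]$ from the first to the second would start with an edge directed out of the first and, by (P), end with an edge directed into the second. Call this component $K_0$, and let $T$ be the chain component of $G^*$ containing it. By following parents, we see that each node of $K \setminus K_0$ is the end of a directed path in $G^*[K]$ that starts in $K_0$. Hence $K \cap T=K_0$.

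If $T$ is rigid, then $T \subseteq K$. We take $R=T$, so that (a) and (b) hold and $R \subseteq K^+$.

If $T$ is flexible, let $Q=Pa_G(K_0) \cap T$, and let $R$ be the maximal connected subset of $T \setminus Q$ in $G^*$ that contains $K_0$. Then $Q_R=Q$. Suppose that $W \in Q$, $A,B \in K$ and $W \ra A$ is in $G$. Suppose also that $G^*$ has either $A - B$ within $K_0$, or $A \ra B$. Then $G$ has $W \ra A - B$, while $G^*$ has no triplex $(W,A,B)$. So $W$ and $B$ are adjacent, and $G$ has $W \ra B$. Steps of these two kinds lead from any node of $K_0$ to all of $K$, which proves (a) and hence (b). The set $Q$ is complete in $G^*$, since otherwise (a) would give $G$ a triplex within $T$. Thus $R$ is a root.

Still for flexible $T$, take a shortest path in $G^*[R]$ from $K_0$ to a node of $R \setminus K_0$. Its second node is in neither $K$ nor $Q$, so its first edge points out of $K_0$ in $G$. By (P), the whole path is directed in $G$. Therefore $R \subseteq K^+$ in this case too.

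Finally, we prove (c) in both cases. The directed paths from $K_0$ show that $K \subseteq D_R$. If a chain component $L$ of $G^*$ has a parent in $K^+$, then $L \subseteq K^+$. This follows from (E3) if $L$ is flexible, and from $L$ being connected in $G$ if it is rigid. As $R \subseteq K^+$, we get $D_R \subseteq K^+$.
\end{proof}

We call the root built in this proof \emph{the root of $K$}.

\begin{lemma}\label{lem:absorb}
If $R$ is the root of a chain component $K$ of a member $G$, then $K \subseteq M_R$.
\end{lemma}

\begin{proof}
We know that $K \cap T \subseteq R^\circ$. Let $L \neq T$ be a chain component of $G^*$ that meets $K$. Then $L \subseteq D_R \setminus R$. We show, by induction along the topological order, that $L$ is added to $M_R$. Note that either $L$ is rigid and $L \subseteq K$, or all the nodes of $L$ have the same parents in $G^*$.

In either case, each $A \in P_L$ is a parent in $G^*$ of a node of $L \cap K$. Since $A \in D_R \subseteq K^+$, (\ref{eq:convex}) gives $A \in K$. So $P_L \subseteq K$, and condition 1 holds by Lemma \ref{lem:root}(b) and induction. Each $A \in P_L$ is a parent of every node of $L$. For rigid $L$, this is because $G^*[K]$ has no triplex. The absence of triplexes in $G^*[K]$ now gives condition 2 as well.

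To finish condition 3, let $W \ra A$ be in $F_R$, with $A \in P_L$ and $W \notin D_R$. Then $W \notin K$. Either $W \ra A$ is in $G^*$, or $W \in Q_R$. In both cases $G$ has $W \ra A$, in the second by Lemma \ref{lem:root}(a). For any $B \in L \cap K$, the graph $G$ has $W \ra A - B$ whereas $G^*$ has $A \ra B$. So $W$ and $B$ are adjacent. As $W \notin D_R$ and $L \subseteq D_R$, their edge in $G^*$ is $W \ra B$. Thus $W$ is a parent of every node of $L \cap K$, and hence of every node of $L$.
\end{proof}

\subsection{ALGORITHM}\label{sec:algorithm}

Two roots \emph{touch} if their union is connected in $G^*$. The \emph{root of a member at a node $Y$} is the root of its chain component that contains $Y$. The next lemma combines witnesses whose roots touch.

\begin{lemma}\label{lem:join}
Let $G$ and $G'$ be members whose roots at $Y$ touch. Then one can build in polynomial time a member that is a witness for every edge $X \ra Y$ of $G^*$ for which $G$ or $G'$ is a witness.
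\end{lemma}

\begin{proof}
Let $K$ and $K'$ be the chain components of $Y$ in $G$ and $G'$, with roots $R$ and $R'$. The components of $G$ have a topological order that lists those outside $K^+$, then $K$, and then the rest. So $G$ is represented by a function $t$ that is negative outside $K^+$, zero on $K$, and positive on $K^+ \setminus K$. Choose $t'$ in the same way for $G'$ and $K'$. Use even integers for $t$, and odd integers for the non-zero values of $t'$. Then zero is the only value that the two functions share.

Let $G''$ be the CG represented by $u=\max\{t,t'\}$. If $X \ra Y$ is in $G^*$, then $t(X),t'(X) \leq 0$. If $G$ or $G'$ is a witness for this edge, then $u(X)=0=u(Y)$, as desired. It remains to show that $G''$ is a member.

Suppose that $G''$ has a triplex $(A,B,C)$. By symmetry, let $u(B)=t(B)$. Since $t \leq u$ and $u$ satisfies (\ref{eq:triplex}), so does $t$. Hence $G''$ has no new triplex.

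Now suppose that a triplex $(A,B,C)$ of the class is missing from $G''$. Both $t$ and $t'$ satisfy (\ref{eq:triplex}), so $u$ satisfies its first inequality. Therefore $u(A)=u(B)=u(C)$. After exchanging $G$ with $G'$ and $A$ with $C$ if necessary, we have $u(B)=t(B)>t(C)$. Then $t'(C)=u(C)=t(B)$, so this value is zero. It follows that $t'(B)=0$, then $t'(A)<0$ by (\ref{eq:triplex}), and then $t(A)=0$. That is,
\[
A \in K \setminus (K')^+ \quad\text{and}\quad C \in K' \setminus K^+.
\]
If $R \subseteq R'$, then Lemma \ref{lem:root}(c) gives $A \in D_R \subseteq D_{R'} \subseteq (K')^+$, which is false. Since $R \cup R'$ is connected, there is thus a node $W \in R \cap Q_{R'}$. By Lemma \ref{lem:root}(a), $G'$ has $W \ra C$. As $W \in R \subseteq K^+$ and $C \notin K^+$, $G$ has $W \la C$. Hence $G^*$ has $W - C$. Since $C \notin R$, we get $C \in Q_R$. By Lemma \ref{lem:root}(a) again, $C$ is adjacent to $A$. This contradicts that $(A,B,C)$ is a triplex.
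\end{proof}

To count roots, fix a perfect ordering of each flexible component. The \emph{territory} of a root $R$ in a flexible component consists of $R$ and the nodes that have an earlier neighbor in $R$. The territory of a rigid component is the component itself.

\begin{lemma}\label{lem:count}
Roots that do not touch have disjoint territories. Moreover, for every integer $r \geq 1$, at most $n(2^r-1)$ roots have a territory of size at most $r$.
\end{lemma}

\begin{proof}
Let $R$ and $R'$ be roots that do not touch. A node in both territories would lie in a flexible component and belong to neither root. It would then have an earlier neighbor in each root. These two neighbors would be adjacent, since the ordering is perfect. So the roots would touch.

A rigid component contains only one root. Let $R$ be a root in a flexible component $T$. Pick $X \in R^\circ$, and let $Z$ be the last node of the complete set $Q_R \cup \{X\}$. Let $S$ consist of $Z$ and its earlier neighbors. Then $S$ is complete and contains $Q_R \cup \{X\}$, so $S \subseteq R \cup Q_R$. Put $J=S \cap R$, which is non-empty. The pair $(Z,J)$ determines $R$, because $Q_R=S \setminus J$ and $R$ is the maximal connected subset of $T \setminus Q_R$ containing $J$.

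All the nodes of $S$ from the first node of $J$ onwards are in the territory of $R$. If the territory has at most $r$ nodes, then $J$ is therefore contained in the last $r$ nodes of $S$. This leaves at most $2^r-1$ choices of $J$ for each $Z$.
\end{proof}

A root $R$ \emph{covers} a directed edge of $G^*$ if both its ends are in $M_R$ or, equivalently, if $H_R$ is a witness for it. Table \ref{tab:algorithm} shows our algorithm.

\begin{table}[t]
\caption{Algorithm for building a certificate.}\label{tab:algorithm}
\begin{center}
\begin{tabular}{|rl|}
\hline
& In: An EG $G^*$.\\
& Out: A certificate for $G^*$.\\
&\\
1 & For each chain component $L$ of $G^*$\\
2 & \quad Choose a node $Y_L \in L$\\
3 & \quad Let $\mathcal{W}$ contain one witness for each non-strong edge $X \ra Y_L$ of $G^*$\\
4 & \quad While two CGs in $\mathcal{W}$ have roots at $Y_L$ that touch, replace them\\
& \quad with the single CG given by Lemma \ref{lem:join}\\
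5 & \quad Let $\mathcal{R}_L$ be the set of the roots at $Y_L$ of the CGs in $\mathcal{W}$\\
6 & \quad Delete roots from $\mathcal{R}_L$ one at a time, as long as the remaining\\
& \quad ones cover all the non-strong edges $X \ra Y_L$\\
7 & Return $G^*$ and the CGs $H_R$ with $R \in \bigcup_L \mathcal{R}_L$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{the:upper}
Given any EG $G^*$ with $n$ nodes, the algorithm in Table \ref{tab:algorithm} returns a certificate in polynomial time. Its size is at most $n^2/(4r)+n2^r$ for every integer $r \geq 1$. Its size is also at most $n \cdot c(G^*)$.
\end{theorem}

\begin{proof}
Line 3 takes polynomial time by (E4), and each step in lines 4 and 6 shrinks a set of size at most $n$. So the running time is polynomial. By Lemmas \ref{lem:absorb} and \ref{lem:join}, the roots in $\mathcal{R}_L$ cover all the non-strong edges into $Y_L$. By line 4, no two of them touch.

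We first show that the output is a certificate. It consists of members by (E1) and Lemma \ref{lem:H}. Observe that if a root $R$ covers $X \ra Y$ with $Y \in L$, then $L$ has a parent in $D_R$, so $L$ is one of the components added to $M_R$. By condition 3, $X$ is then a parent of every node of $L$, and $R$ covers all these edges. Now let $X \ra Y$ be any non-strong edge of $G^*$, with $Y \in L$. Some root covers it by Lemma \ref{lem:absorb}. By the observation, $X \ra Y_L$ is also a non-strong edge of $G^*$. So a root in $\mathcal{R}_L$ covers $X \ra Y_L$ and, by the observation again, it covers $X \ra Y$.

For the first bound, call a root large if its territory has more than $r$ nodes. Let $N$ be the number of nodes in the chain components of $G^*$ of size greater than $r$, and put $x=N/(r+1)$. By Lemma \ref{lem:count}, each $\mathcal{R}_L$ contains at most $x$ large roots. The number of chain components is at most $n-N+x=n-rx$. So the algorithm uses at most
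\[
x(n-rx) \leq \frac{n^2}{4r}
\]
large roots. By Lemma \ref{lem:count}, the other roots and $G^*$ contribute at most $n(2^r-1)+1 \leq n2^r$ CGs.

For the second bound, fix $L$. After line 6, each $R \in \mathcal{R}_L$ covers a non-strong edge $X_R \ra Y_L$ that no other root in $\mathcal{R}_L$ covers. We claim that $X_R$ and $X_{R'}$ are non-adjacent for $R \neq R'$. Up to symmetry, there are two cases to exclude.

\begin{description}
\item[Case 1] Let $X_R \ra X_{R'}$ be in $G^*$. As $H_R$ has $X_R - Y_L$ and no semidirected cycle, it also has $X_{R'} - Y_L$. So $R$ covers $X_{R'} \ra Y_L$, contrary to the choice of $X_{R'}$.

\item[Case 2] Let $X_R - X_{R'}$ be in $G^*$, within a chain component $T$. If $R \not\subseteq T$, then all of $T$ was added to $M_R$, and again $R$ covers $X_{R'} \ra Y_L$. So $R \subseteq T$, which gives $X_R \in R$. Likewise $X_{R'} \in R'$. But then $R$ and $R'$ touch.
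\end{description}

Hence $(X_R,Y_L,X_{R'})$ is a triplex, and no member is a witness for both its edges. This shows that $|\mathcal{R}_L| \leq c(G^*)$. The first chain component has no parents and contributes no roots. So the output has size at most $1+(n-1)\,c(G^*) \leq n \cdot c(G^*)$.
\end{proof}

The two bounds meet, which gives our main result.

\begin{theorem}\label{the:main}
As $n \ra \infty$,
\[
c(n)=\frac{n^2}{4\log n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{the:lower}, and Theorem \ref{the:upper} with $r=\lfloor \log n-2\log\log n \rfloor$.
\end{proof}

One may hope to avoid constructing witnesses by sampling the class instead. Suppose that members are drawn independently from a fixed distribution until they form a certificate. Let $\tau(G^*)$ be the infimum of the expected number of draws over all the distributions on the class.

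\begin{corollary}
The maximum of $\tau(G^*)$ over the EGs with $n$ nodes is $(\frac{\ln 2}{2}+o(1))\,n^2$.
\end{corollary}

\begin{proof}
Put $f(q)=q(1+1/2+\cdots+1/q)$. The uniform distribution on a smallest certificate gives $\tau(G^*) \leq f(c(G^*))$, by the coupon collector formula.

For the EG in Theorem \ref{the:lower}, let $q=km$, and let $p_1,\ldots,p_q$ be the probabilities of drawing a witness for each of the edges $X_a \ra Y_I$. We may assume that they are positive. The events are disjoint by Lemma \ref{lem:conflict}, so $\sum_j p_j \leq 1$. Let the draws occur at the times of a Poisson process of rate one. The first occurrences of the events are then independent exponential variables. So the expected number of draws until all have occurred is \citep[cf.][]{FGT1992}
\[
\int_0^\infty \Big(1-\prod_{j=1}^q (1-e^{-p_j x})\Big)\,dx
\geq \int_0^\infty \big(1-(1-e^{-x/q})^q\big)\,dx = f(q).
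\]
The inequality holds because $y \mapsto \ln(1-e^{-y})$ is increasing and concave. Finally, both $km$ and $c(n)$ are $(1+o(1))\,n^2/(4\log n)$, and $f(q)=(1+o(1))\,q\ln q$.
\end{proof}

\section{SMALLEST CERTIFICATES}\label{sec:hard}

For a particular class, Theorem \ref{the:upper} guarantees only a factor $n$ of the optimum. We now show that its exponent cannot be lowered in polynomial time unless P $=$ NP.

The dichromatic number of a loopless directed graph $\Delta$ is the least number of sets that cover its vertices and each induce no directed cycle. Here $\Delta$ may have two opposite arcs, which count as a cycle. Deciding whether this number is at most two is NP-complete \citep{Bokal2004}. When all the arcs come in opposite pairs, it is the ordinary chromatic number. For every $\epsilon>0$, the latter is NP-hard to approximate within $N^{1-\epsilon}$ on graphs with $N$ vertices \citep{Zuckerman2007}.

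\begin{lemma}\label{lem:reduction}
Given a loopless directed graph $\Delta$ with $N \geq 1$ vertices, one can build in polynomial time an EG $G^*$ with $5N$ nodes such that $c(G^*)$ is the dichromatic number of $\Delta$.
\end{lemma}

\begin{proof}
For each vertex $v$, create a node $A_v$, a chordless cycle $B_v^1 - B_v^2 - B_v^3 - B_v^4 - B_v^1$, and the four edges $A_v \ra B_v^j$. For each arc $(u,v)$, add $A_u \ra B_v^1$. Given a set $S$ of vertices, let $G_S$ be the result of making the four edges $A_v \ra B_v^j$ undirected for every $v \in S$.

Every CG equivalent to $G_\emptyset$ is some $G_S$. Indeed, the four-cycles contain no triplex, so one directed edge in them would force a directed cycle. Thus they stay undirected. The triplex $(A_u,B_v^1,B_v^2)$ then forces $A_u \ra B_v^1$ for each arc $(u,v)$. To avoid a semidirected cycle, the four edges between $A_v$ and its own four-cycle must be all undirected, all out of $A_v$, or all into $A_v$. The last option creates the triplex $(B_v^1,A_v,B_v^3)$.

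Every $G_S$ has the triplexes of $G_\emptyset$. No $A_v$ has a parent, so there is no triplex at $A_v$. The only other triples with non-adjacent ends that involve a modified edge are $(A_u,B_v^1,A_v)$ for arcs $(u,v)$, and these remain triplexes.

If $v \notin S$, then $A_v$ has only outgoing edges and the four-cycle of $v$ has only incoming ones, so neither meets a semidirected cycle. If $v \in S$, then they form a connected set, and the edges between these sets follow the arcs of $\Delta$. Hence $G_S$ is a CG exactly when $S$ induces no directed cycle in $\Delta$.

It follows that $G_\emptyset$ is the EG. Taking $S=\{v\}$ shows that its non-strong edges are precisely the edges $A_v \ra B_v^j$. So a set of members $G_S$ is a certificate exactly when the sets $S$ cover the vertices of $\Delta$.
\end{proof}

\begin{theorem}
Given an EG $G^*$ with $n$ nodes, it is NP-complete to decide whether $c(G^*) \leq 2$. For every fixed $\epsilon>0$, it is NP-hard to approximate $c(G^*)$ within a factor $n^{1-\epsilon}$.
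\end{theorem}

\begin{proof}
A proposed certificate can be checked in polynomial time by comparing adjacencies and triplexes and applying (E4). Both hardness claims follow from Lemma \ref{lem:reduction}, the second because $(5N)^{1-\epsilon} \leq N^{1-\epsilon/2}$ for large $N$.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}

We have shown that $(1/4+o(1))\,n^2/\log n$ minimally oriented CGs always suffice in the characterization of strong directed edges by \citet{Pena2018}, and that this many can be necessary even when the class contains a DAG. The lower bound counts members of the class. It applies to every method that rejects an edge only after producing a witness, but it does not bound the running time of methods that label edges without witnesses.

Certificates are much smaller when the complete sets of $G^*$ are small. If they have at most $\omega$ nodes, then the proof of Lemma \ref{lem:count} gives at most $n(2^\omega-1)$ roots in total, so $c(G^*) \leq n2^\omega$. For fixed $\omega \geq 2$ and growing $n$, the construction in Section \ref{sec:lower} with $s=\omega-1$ and $m=2^s$ requires $(1-o(1))\,n2^{\omega-1}/\omega$ members. We leave open the factor of order $\omega$ between these two bounds. Another open question is how many members are needed to certify ancestral relations instead of single edges.

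\end{document}
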